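# Sample-Dependent Idle Times Rule Out Linear Speedup for Methods Based on One Aggregated Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The streaming incremental aggregated gradient (sIAG) method moves along the sum of the most recent stochastic gradients of $n$ workers. On smooth strongly convex problems with staleness at most $T$, its mean squared error after $t$ iterations is known to be $O((1+T)/(nt))$ when the workers' schedule is independent of their samples. We let the time a worker stays idle depend on the sample it has just used, keeping the samples fresh and unbiased and the streams independent. For all fixed $n$ and $T\ge1$, we prove that the minimax error of methods that observe the aggregated gradient and the active sets is $\Theta(T/t)$ as $t\to\infty$. The factor $1/n$ is lost, even for identical workers with quadratic losses. A server that reads $m$ equal partial sums has minimax error $\Theta(T/(mt))$. We also determine the rate for every nondegenerate common law of the idle times when $n$ is large. The upper bounds are attained by a new correction computed from the increments of the aggregate. Finally, a four-worker example shows that no method based on one sum converges if an idle time may also depend on another worker's sample.

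## I. INTRODUCTION

Consider $n$ workers that cooperate through a parameter server to solve

$$
\min_{w\in\mathbb R^d}\ F(w):=\frac1n\sum_{i=1}^nF_i(w),\qquad F_i(w):=\mathbb E_{\xi\sim\mathcal D_i}[f_i(w;\xi)], \tag{1}
$$

where $F$ is smooth and strongly convex and each sample is drawn from a stream. Only some workers are active in a given iteration. The sIAG method of Wang, Jin, Wai and Gu [1], a streaming version of the method in [2], replaces each missing gradient with the last one that the worker reported. It then steps along the sum. This sum can be updated from differences of successive gradients, so the server need not store individual gradients [3], [4].

The main theorem of [1] bounds the mean squared error by $O((1+T)\sigma^2/(nt))$, where $T$ bounds the staleness and $\sigma^2$ the variance. The factor $1/n$ is the *linear speedup*. The only condition stated on the schedule is the bound $T$. The proof treats the schedule as fixed, and so it covers schedules that are independent of the samples.

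In a data stream, however, the wait for the next sample can depend on the current one. For example, a user may stay away longer after a bad experience. A gradient followed by a long wait stays in the sum longer and receives too much weight. This paper asks:

*Can another update rule remove this bias using only the aggregated gradient? If so, does the linear speedup survive?*

**Our Contributions.** The bias can be removed, but the speedup cannot be kept. We model each stream as i.i.d. pairs consisting of a sample and the time until the next sample, with arbitrary dependence inside a pair. The rates below hold as $t\to\infty$ with the other parameters fixed, and their constants are absolute.

- For $T\ge1$, the minimax error of methods that see the aggregate and the active sets is $\Theta(\sigma^2T/(\mu^2t))$ for every $n$, where $\mu$ is the strong convexity constant. With $m$ equal partial sums it is $\Theta(\sigma^2T/(\mu^2mt))$. The speedup is therefore the number of sums that the server reads (Theorem 1).
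- Suppose that all workers have the same law of times between samples, with mean $\bar h$, variance $v>0$ and lattice span $q$. For all large $n$, the minimax error with one sum is $\Theta(\sigma^2qv/(\mu^2\bar h^2t))$ (Theorem 2).
- A method with one sum that attains the optimal worst-case rate has no speedup even on a certain instance whose schedule is independent of the samples (Corollary 1).
- sIAG itself can converge to a wrong point (Proposition 1). If idle times may depend on other workers' samples, no method with one sum converges on all instances, already for $n=4$ and $T=1$ (Proposition 2).

**Related Works.** Gu et al. [3] proved a lower bound of order $\bar\tau\sigma^2/(nt)$, where $\bar\tau$ is the average staleness, and matched it with a gradient memory method. Bounds for general worker speeds appear in [5]–[7]. In these lower bounds the timing is independent of the samples, and the statistical term decreases like $1/n$. Our lower bound concerns methods that read only the aggregate, and it is larger than the worst-case bound of [3] by a factor of order $n$.

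Dahan et al. [8] allow data-dependent delays in asynchronous SGD and retain the benefit of parallelism. Their server receives each gradient separately and knows its delay. Selection bias in federated learning is studied in [9]. To our knowledge, no earlier work gives minimax rates for the stale aggregate under sample-dependent timing.

The bias itself is the inspection paradox of renewal theory [10], and it is familiar from outcome-dependent follow-up in biostatistics [11]. Learning about single units from the fluctuations of their sum is also an old idea; see [12] for a recent instance. We use Le Cam's two-point method [13], Thomson's principle [14], and a constrained risk argument in the spirit of Brown and Low [15].

## II. AGGREGATED METHODS WITH SAMPLE-DEPENDENT IDLE TIMES

Worker $i$ has an i.i.d. sequence of pairs $(\xi_{i,k},H_{i,k})$, $k\ge0$. Here $\xi_{i,k}\sim\mathcal D_i$, and the *holding time* $H_{i,k}$ is a positive integer with law $P_i$. The worker is active at the iterations

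$$
u_{i,0}=0,\qquad u_{i,k+1}=u_{i,k}+H_{i,k}.
$$

Let $\mathcal A_t$ be the set of workers active at iteration $t$. The buffer entry of worker $i$ is

$$
g_i^t=\nabla f_i(w^{u_{i,k}};\xi_{i,k})\qquad\text{for }u_{i,k}\le t<u_{i,k+1}.
$$

The sIAG method is $w^{t+1}=w^t-(\eta_t/n)\sum_ig_i^t$.

Fix a partition $I_1,\dots,I_m$ of the workers, and put

$$
n_j=|I_j|,\qquad g^t_{I_j}=\sum_{i\in I_j}g_i^t,\qquad \chi=\sum_{j=1}^m(n_j/n)^2.
$$

An *aggregated method* chooses $w^t$ as a measurable function of a random seed and of $(\mathcal A_u,g^u_{I_1},\dots,g^u_{I_m})_{u<t}$. It may know the horizon and the constants in the assumptions below.

For $m=1$, this class contains sIAG with any step sizes, momentum or averaging. For $m=n$, the server reads the whole buffer. Equal groups give $\chi=1/m$.

**Corrected Aggregation.** Write $\bar h_i$ and $v_i$ for the mean and variance of $P_i$. If the iterate is frozen at $w$, the time average of $g_i^u$ tends to

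$$
\frac{\mathbb E[H\,\nabla f_i(w;\xi)]}{\bar h_i}=\nabla F_i(w)+\frac{\operatorname{Cov}(H,\nabla f_i(w;\xi))}{\bar h_i}.
$$

To remove the covariance, define

$$
Z_{i,u}=\begin{cases}H_{i,k}-H_{i,k+1}&\text{if }u=u_{i,k}\text{ for some }k,\\0&\text{otherwise.}\end{cases}
$$

The server can read $Z_{i,u}$ from the active sets within $2(T+1)$ further iterations. This variable is correlated with worker $i$'s share of the increment of the aggregate, and uncorrelated with all other shares. For a window $J$ of $B$ iterations, we therefore use

$$
\widehat G=\frac1{nB}\sum_{j=1}^m\sum_{u\in J}\Big[g^u_{I_j}-\Big(\sum_{i\in I_j}Z_{i,u}\Big)\big(g^u_{I_j}-g^{u-1}_{I_j}\big)\Big]. \tag{2}
$$

> **Algorithm 1** (corrected aggregation)
>
> **Input:** horizon $t$ and constants $\mu,L,T$.
>
> 1. Set $K=\lfloor t^{1/3}\rfloor$, $B=\lfloor t/K\rfloor-3(T+1)$, $\gamma=5L/\mu$ and $z_0=0$.
> 2. For each epoch $s=0,\dots,K-1$:
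>    - Broadcast $z_s$ for $B+3(T+1)$ iterations, numbered from $0$.
>    - Compute $\widehat G$ from (2) with $J=\{T+1,\dots,T+B\}$.
>    - Set $z_{s+1}=z_s-\eta_s\widehat G$, where $\eta_s=5/(\mu(s+\gamma))$.
> 3. Output $w^t=z_K$.

The first $T+1$ iterations of an epoch refresh the buffer, and the last $2(T+1)$ reveal the holding times. The algorithm does not need the laws $P_i$.

## III. MINIMAX ANALYSIS

Fix $0<\mu\le L$, $\sigma>0$, $R>0$ and an integer $T\ge1$. The first two assumptions are those of [1], together with a bound on the initial distance.

**Assumption 1.** $F$ is $\mu$-strongly convex, each $\nabla F_i$ is $L$-Lipschitz, and the minimizer satisfies $\|w^\star\|\le R$.

**Assumption 2.** For all $i$ and $w$, we have $\mathbb E\nabla f_i(w;\xi)=\nabla F_i(w)$ and
$$\mathbb E\|\nabla f_i(w;\xi)-\nabla F_i(w)\|^2\le\sigma^2(1+\|w-w^\star\|^2).$$

**Assumption 3.** The streams of different workers are independent, and each $P_i$ is supported on $\{1,\dots,T+1\}$.

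Assumption 3 makes the staleness at most $T$ surely. Let $\mathcal C_T$ be the class of instances that satisfy Assumptions 1–3. Let $\mathcal C(P)$ be its subclass with $P_i=P$ for all $i$. For a class $\mathcal C$, define

$$
\mathcal R_t(\mathcal C)=\inf_{\text{aggregated methods}}\ \sup_{\mathcal C}\ \mathbb E\|w^t-w^\star\|^2.
$$

The *span* $q$ of a law $P$ is the greatest common divisor of its support. Let $\pi^P_u$ be the probability that a worker with law $P$ is active at iteration $u$. It vanishes unless $q$ divides $u$. The renewal theorem [10] states that $\pi^P_{qu}\to q/\bar h$ as $u\to\infty$.

We begin with the hard instances. Let $P$ have mean $\bar h$ and variance $v>0$, and define

$$
\phi(h)=\frac{h-\bar h}{\sqrt v},\qquad \delta(h)=\phi(h)-\frac{\sqrt v}{\bar h},\qquad s(h)^2=\frac{\sigma^2}4\big(1+\phi(h)^2\big).
$$

A worker of *type* $a\in\mathbb R$ has

$$
f(w;\xi)=\frac\mu2\|w\|^2-\xi w_1,\qquad H\sim P,\qquad \xi\mid H\sim\mathcal N\big(a\delta(H),s(H)^2\big). \tag{3}
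$$

Direct calculation gives

$$
\mathbb E\xi=-\frac{a\sqrt v}{\bar h},\qquad \operatorname{Var}\xi=\frac{\sigma^2}2+a^2,\qquad \mathbb E[H\delta(H)]=0. \tag{4}
$$

Changing $a$ thus moves the minimizer but leaves the long-run average of the buffered samples unchanged.

Let $S^u$ be the sum of the samples in the buffer at iteration $u$. For $n$ workers of type $a$, let $\mathbb P_a^t$ be the joint law of the entire schedule and of $S^0,\dots,S^{t-1}$.

**Lemma 1.** *Let $P$ have variance $v>0$ and span $q$. There is an $n_0$, depending only on the law of $H/q$, such that for every fixed $n\ge n_0$,*

$$
\mathrm{KL}(\mathbb P_a^t\,\|\,\mathbb P_0^t)\le\big(25+o(1)\big)\frac{a^2t}{q\sigma^2}\qquad(t\to\infty),
$$

*where the $o(1)$ term does not depend on $a$.*

The bound does not grow with $n$, although the workers draw about $nt/\bar h$ samples. The parameter $a$ affects $S^u$ only through fluctuations in the number of long and short holds. These have size $\sqrt n$, and so does the noise. The proof is in Appendix A.

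The next two lemmas give the upper bound. Choose $p\le1$ and an integer $u_*\ge0$ such that $\pi_u^{P_i}\le p$ for all $i$ and all $u\ge u_*$. The choice $p=1$, $u_*=0$ is always allowed. Define

$$
V=\frac1{n^2}\sum_{i=1}^n\frac{\bar h_i^2+v_i}{\bar h_i}+\frac p{n^2}\sum_{j=1}^mn_j\sum_{i\in I_j}\frac{v_i}{\bar h_i}. \tag{5}
$$

**Lemma 2.** *Suppose that Assumptions 1–3 hold and $B\ge2T+1$. Condition on all pairs drawn before an epoch with query $z$, and put $\varsigma^2=\sigma^2(1+\|z-w^\star\|^2)$. Then*

$$
\|\mathbb E\widehat G-\nabla F(z)\|^2\le\frac{W\varsigma^2}{B^2},\qquad
\mathbb E\|\widehat G-\nabla F(z)\|^2\le\Big(\frac{96V}B+\frac W{B^2}\Big)\varsigma^2,
$$

*where $W$ depends only on $n$, $T$ and $u_*$.*

The first term of (5) is the usual variance, of order $1/n$. The second arises because each $Z_{i,u}$ also multiplies the noise of the other workers in its group.

**Lemma 3.** *Under Assumptions 1–3, Algorithm 1 satisfies*

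$$
\mathbb E\|w^t-w^\star\|^2\le\frac{2400\,\sigma^2V}{\mu^2t}+C't^{-4/3}\qquad\text{for }t\ge t_0,
$$

*where $C'$ and $t_0$ depend only on $n,T,u_*,\mu,L,\sigma,R$.*

The proofs are in Appendices B and C. Together with Lemma 1, these lemmas give our main results.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $d,n,T\ge1$ and every partition,*

$$
c\,\frac{\sigma^2T\chi}{\mu^2}\le\liminf_{t\to\infty}t\,\mathcal R_t(\mathcal C_T)\le\limsup_{t\to\infty}t\,\mathcal R_t(\mathcal C_T)\le C\,\frac{\sigma^2T\chi}{\mu^2}.
$$

**Theorem 2.** *Let $m=1$, and let $P$ be a law on $\{1,\dots,T+1\}$ with mean $\bar h$, variance $v>0$ and span $q$. There is an $n_1(P)$ such that for all $n\ge n_1(P)$ and $d\ge1$,*

$$
\frac1{416}\,\frac{\sigma^2qv}{\mu^2\bar h^2}\le\liminf_{t\to\infty}t\,\mathcal R_t(\mathcal C(P))\le\limsup_{t\to\infty}t\,\mathcal R_t(\mathcal C(P))\le7200\,\frac{\sigma^2qv}{\mu^2\bar h^2}.
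$$

Algorithm 1 attains both upper bounds. Both lower bounds use quadratics with a known Hessian, and they hold even if the whole schedule is revealed in advance. When the groups have equal size, the hard instances have identical workers. We have not optimized the constants.

For example, if $P$ is uniform on $\{1,\dots,T+1\}$, then $qv/\bar h^2=T/(3T+6)$. A large population then does no better, up to a constant, than a single worker that is always active. In contrast, if $v=0$, Lemma 3 gives the error $O(\sigma^2\bar h/(\mu^2nt))$. Among common holding laws, linear speedup over $\mathcal C(P)$ therefore survives exactly for the deterministic ones.

One might hope to be robust to dependence while keeping the speedup when there is none. This is impossible at the optimal rate.

**Corollary 1.** *Let $m=1$. There are an absolute constant $C$ and an instance in $\mathcal C_T$ whose schedule is independent of its samples, with the following property. Let $\Lambda\ge1$, and suppose that a method has worst-case error over $\mathcal C_T$ at most $\Lambda\sigma^2T/(\mu^2t)$ for all large $t$. Then its error on this instance is at least $e^{-C\Lambda}\sigma^2T/(\mu^2t)$ for all large $t$.*

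The proofs of the two theorems and the corollary are in Appendix D.

## IV. TWO EXAMPLES

The first example shows that sIAG needs a correction.

**Proposition 1.** *Let $P$ have variance $v>0$, and let $d=1$. Give every worker the loss $\frac\mu2w^2-\xi w$ with $\xi=\sigma\phi(H)$ and $H\sim P$, so that $w^\star=0$. For step sizes $\eta_t=\beta/(t+\gamma)$ with $\beta\ge1/\mu$ and $\gamma>0$, sIAG satisfies*

$$
\lim_{t\to\infty}\mathbb E|w^t-w^\star|^2=\frac{\sigma^2v}{\mu^2\bar h^2}\qquad\text{for every }n.
$$

These step sizes include the ones used in [1]. If $H\in\{1,T+1\}$ and $\Pr(H=T+1)=1/(T+2)$, the limit equals $\sigma^2T^2/(4\mu^2(T+1))$.

The second example shows that Algorithm 1 cannot be extended to every schedule with bounded staleness.

**Proposition 2.** *Let $n=4$, $T=1$ and $m=1$. Keep Assumptions 1 and 2 and independent fresh samples, but let $\mathcal A_{t+1}$ depend on the samples of all workers up to iteration $t$. There are two instances with staleness at most $1$ such that, for every aggregated method and every $t$, one of them has*

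$$
\mathbb E\|w^t-w^\star\|^2\ge c\min\{\sigma^2/\mu^2,R^2\},
$$

*where $c>0$ is an absolute constant.*

The proofs are in Appendices E and F.

## V. CONCLUSION

When a worker's idle time may depend on its last sample, the best asymptotic rate obtainable from the sIAG aggregate is $T/t$ instead of $T/(nt)$. Reading $m$ equal partial sums recovers a factor of $m$, up to constants. The lower bounds concern fixed sums of the buffer, and they do not apply to protocols in which the workers send other messages. We have not determined how large $t$ must be, relative to $n$, before these rates set in.

## APPENDIX

### A. Proof of Lemma 1

All activations occur at multiples of $q$, and the values $\phi(H),\delta(H),s(H)$ are unchanged when $H$ is rescaled. The data up to time $t$ are therefore those of the law of $H/q$ up to time $\lceil t/q\rceil$. So we may assume $q=1$.

The law of the schedule does not depend on $a$. Given the schedule, the sums are Gaussian, with mean linear in $a$ and covariance independent of $a$. Hence the divergence is proportional to $a^2$, and we take $a=1$.

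Let $h_{\max}$ be the largest point in the support of $P$, and let $C_P$ denote constants that depend only on $P$. Revealing one sample costs a divergence of $\delta(h)^2/(2s(h)^2)\le C_P/\sigma^2$.

**i) Reduction to one block.** Cut time into blocks of length $B=n^2$, with $n$ so large that $B\ge2h_{\max}$. The divergence increases with $t$, so we may assume that $B$ divides $t$. Reveal every sample whose holding interval crosses a block boundary. There are at most $n$ such samples per boundary, so this costs at most $C_Pn/\sigma^2$ per block. Subtract them from the sums. Given the schedule, what remains is independent across blocks.

Number the iterations of one block $0,\dots,B-1$. Let

$$
\mathcal E=\{(u,h):P(h)>0,\ 0\le u<u+h\le B\},
$$

and let $\mathbf 1_{u,h}\in\mathbb R^B$ be the indicator of $[u,u+h)$. Let $N_{u,h}$ count the workers that are activated at $u$ and draw holding time $h$. The remaining data of the block have law $\mathcal N(M,\Sigma)$ when $a=1$ and $\mathcal N(0,\Sigma)$ when $a=0$, where

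$$
M=\sum_{\mathcal E}N_{u,h}\,\delta(h)\,\mathbf 1_{u,h},\qquad \Sigma=\sum_{\mathcal E}N_{u,h}\,s(h)^2\,\mathbf 1_{u,h}\mathbf 1_{u,h}^\top.
$$

Their divergence is a function of the counts. It is at most $C_PnB/\sigma^2$, the cost of revealing all samples in the block.

By the renewal theorem, the law of the counts in the $b$th block converges, as $b\to\infty$, to the law under stationary renewal processes. We need only the limiting divergence per block, so we may assume stationarity. Then $N_{u,h}$ and $A_u:=|\mathcal A_u|$ are binomial, with means

$$
\bar N_h=nP(h)/\bar h,\qquad \bar A=n/\bar h.
$$

**ii) A deterministic norm.** Let $\bar\Sigma=\sum_{\mathcal E}\bar N_hs(h)^2\mathbf 1_{u,h}\mathbf 1_{u,h}^\top$. We first show that every coordinate vector $\mathbf e_x$ is a signed sum of at most $C_P$ vectors $\mathbf 1_{u,h}$ with $(u,h)\in\mathcal E$.

By Bézout's identity, $1$ is a signed sum of at most $C_P$ points of the support. Use these as the steps of a walk from $x$ to $x+1$. While steps of both signs remain, step up if the position is at most $B/2$, and step down otherwise. The remaining steps then lead monotonically to $x+1$. The walk stays in $[0,B]$. A step from $y$ to $y'$ contributes the indicator of $[0,y')$ minus that of $[0,y)$, which is some $\pm\mathbf 1_{u,h}$. These contributions telescope to $\mathbf e_x$.

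Thus $\bar\Sigma$ is invertible. Put $\|y\|_*^2=y^\top\bar\Sigma^{-1}y$. We use three facts:

$$
\Big\|\sum_{\mathcal E}c_{u,h}\mathbf 1_{u,h}\Big\|_*^2\le\sum_{\mathcal E}\frac{c_{u,h}^2}{\bar N_hs(h)^2}, \tag{6}
$$

$$
\sum_{\mathcal E}\bar N_hs(h)^2\|\mathbf 1_{u,h}\|_*^2=B, \tag{7}
$$

$$
\|\mathbf e_x\|_*^2\le\frac{C_P}{n\sigma^2}. \tag{8}
$$

Inequality (6) is Thomson's principle. It follows from $\|y\|_*^2=\sup_z(2y^\top z-z^\top\bar\Sigma z)$ by maximizing each summand separately. Identity (7) is $\operatorname{tr}(\bar\Sigma^{-1}\bar\Sigma)=B$. Inequality (8) follows from (6) and the walk above.

**iii) Bounding the mean.** Let $h_{\max}\le x<B-h_{\max}$. Every pair $(u,h)$ with $P(h)>0$ and $u\le x<u+h$ lies in $\mathcal E$. Summing over these pairs gives

$$
\sum N_{u,h}=n=\sum\bar N_h,\qquad \sum\bar N_h\delta(h)=\frac n{\bar h}\mathbb E[H\delta(H)]=0.
$$

The first equality holds because each worker has exactly one sample in the buffer. Since $\delta-\phi$ is constant, it follows that $M_x=\sum(N_{u,h}-\bar N_h)\phi(h)$. Therefore $M=M'+M''+r$, where

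$$
M'=\sum_{\mathcal E}\big(N_{u,h}-P(h)A_u\big)\phi(h)\mathbf 1_{u,h},\qquad
M''=\sum_{\mathcal E}P(h)(A_u-\bar A)\phi(h)\mathbf 1_{u,h}.
$$

The remainder $r$ has at most $2h_{\max}$ nonzero entries, each of size at most $C_Pn$. By (8), $\|r\|_*^2\le C_Pn/\sigma^2$.

The vector $M'$ has one term for each activation in the block. The term for an activation at $u$ is the centered version of $\phi(H)\mathbf 1_{u,H}\mathbb 1\{(u,H)\in\mathcal E\}$, where $H$ is the fresh holding time. These terms are martingale differences. Using $\phi^2\le4s^2/\sigma^2$ and (7), we get

$$
\mathbb E\|M'\|_*^2\le\sum_{\mathcal E}\bar N_h\phi(h)^2\|\mathbf 1_{u,h}\|_*^2\le\frac{4B}{\sigma^2}.
$$

For $M''$, use (6) and $\operatorname{Var}A_u\le\bar A$:

$$
\mathbb E\|M''\|_*^2\le\sum_{\mathcal E}\frac{P(h)^2\bar A\,\phi(h)^2}{P(h)\bar A\,s(h)^2}\le\frac{4B}{\sigma^2}.
$$

Hence $\mathbb E\|M\|_*^2\le(24B+C_Pn)/\sigma^2$.

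**iv) Conclusion.** Suppose that $N_{u,h}\ge\bar N_h/2$ for all $(u,h)\in\mathcal E$. Then $\Sigma\succeq\bar\Sigma/2$, and the divergence of the block is $\frac12M^\top\Sigma^{-1}M\le\|M\|_*^2$. By the Chernoff bound, this event fails with probability at most $Bh_{\max}e^{-n/C_P}$. In that case we use the bound $C_PnB/\sigma^2$.

Adding the cost of the revealed samples and dividing by $B=n^2$ gives

$$
\limsup_{t\to\infty}\frac{\mathrm{KL}(\mathbb P_1^t\,\|\,\mathbb P_0^t)}t\le\frac{24+C_P/n+C_Pn^3e^{-n/C_P}}{\sigma^2}.
$$

The right side is at most $25/\sigma^2$ for large $n$. ∎

### B. Proof of Lemma 2

Number time from the start of the epoch. Relabel the activations so that $u_{i,0}\in\{0,\dots,T\}$ is worker $i$'s first one in the epoch. The conditioning fixes $u_{i,0}$. The pairs from then on are i.i.d. and independent across workers. Put

$$
X_{i,k}=\nabla f_i(z;\xi_{i,k})-\nabla F_i(z),\qquad \tilde H_{i,k}=H_{i,k}-\bar h_i,\qquad \pi_{i,u}=\pi^{P_i}_{u-u_{i,0}},
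$$

with $\pi_{i,u}=0$ for $u<u_{i,0}$. Let $k_i(u)$ index the sample in the buffer at time $u\ge T$. For $u\in J$, the increment $\Delta_{i,u}=g_i^u-g_i^{u-1}$ equals $X_{i,k}-X_{i,k-1}$ if $u=u_{i,k}$, and is zero otherwise.

The holding times drawn by worker $i$ during $\{0,\dots,T+B\}$ add up to at most $B+2T+1\le2B$. Wald's identity gives

$$
\sum_{u=0}^{T+B}\pi_{i,u}\le 2B/\bar h_i. \tag{9}
$$

Write $i\sim l$ if $i$ and $l$ are distinct workers in the same group. Then

$$
nB\big(\widehat G-\nabla F(z)\big)=\sum_iD_i-\sum_{i\sim l}Y_{il},
$$

where the second sum is over ordered pairs and

$$
D_i=\sum_{u\in J}\big(X_{i,k_i(u)}-Z_{i,u}\Delta_{i,u}\big),\qquad Y_{il}=\sum_{u\in J}Z_{i,u}\Delta_{l,u}.
$$

**i) Bounding $D_i$.** Drop the index $i$. We have

$$
\sum_{u\in J}X_{k(u)}=\sum_{k:u_k\in J}H_kX_k+\rho,\qquad \|\rho\|\le T\|X_{k(T)}\|+T\|X_{k(T+B)}\|,
$$

where $\rho$ accounts for the two ends of $J$. The sample in the buffer at time $u$ was drawn in one of $T+1$ iterations, so $\mathbb E\|X_{k(u)}\|^2\le(T+1)\varsigma^2$. Hence $\mathbb E\|\rho\|^2\le4T^2(T+1)\varsigma^2$.

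Subtracting the correction cancels every product $H_kX_k$:

$$
D-\rho=\sum_{k:u_k\in J}\big[\bar hX_k+\tilde H_{k+1}X_k+\tilde H_kX_{k-1}-\tilde H_{k+1}X_{k-1}\big].
$$

The event $\{u_k\in J\}$ is determined by the pairs with index below $k$. So each of the four sums is a sum of martingale differences.

By (9), the first sum has second moment at most $\bar h^2\varsigma^2\cdot2B/\bar h$, and each of the others at most $v\varsigma^2\cdot2B/\bar h$. For the terms with $X_{k-1}$, we use that $u_k\in J$ implies $u_{k-1}\le T+B$. The vectors $D_i-\rho_i$ are centered and independent, so

$$
\mathbb E\Big\|\sum_i(D_i-\rho_i)\Big\|^2\le24B\varsigma^2\sum_i\frac{\bar h_i^2+v_i}{\bar h_i}. \tag{10}
$$

**ii) Moments of the increments.** Fix a worker and $u\in J$, and let $(X,H)$ be a generic pair. A new sample is centered and independent of the past. Also, the renewal equation $\pi_u=\mathbb E\pi_{u-H}$ holds for $u>u_0$. Therefore

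$$
\mathbb E\|\Delta_u\|^2=\mathbb E\big[(\pi_u+\pi_{u-H})\|X\|^2\big],\qquad \mathbb E\Delta_u=-\mathbb E\big[(\pi_{u-H}-\pi_u)X\big].
$$

The first quantity is always at most $2\varsigma^2$, and it is at most $2p\varsigma^2$ when $u\ge u_*+2T+1$.

For the second, the Cauchy–Schwarz inequality gives $\|\mathbb E\Delta_u\|^2\le\varsigma^2(\mathbb E\pi_{u-H}^2-\pi_u^2)$. The right side is nonnegative for all $u>u_0$. Summing it over $u_0<u\le T+B$ yields

$$
\sum_{u\in J}\|\mathbb E\Delta_u\|^2\le\varsigma^2\Big(\sum_{u=u_0}^{T+B}\pi_u^2-\sum_{u=u_0+1}^{T+B}\pi_u^2\Big)=\varsigma^2. \tag{11}
$$

**iii) Bounding the cross terms.** Let $(c_u)$ be square-integrable vectors that are independent of worker $i$'s stream. Given $(c_u)$, the sum

$$
\sum_{u\in J}Z_{i,u}c_u=\sum_{k:u_{i,k}\in J}(\tilde H_{i,k}-\tilde H_{i,k+1})\,c_{u_{i,k}}
$$

is a difference of two sums of martingale differences. It therefore has conditional mean zero, and

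$$
\mathbb E\Big\|\sum_{u\in J}Z_{i,u}c_u\Big\|^2\le4v_i\sum_{u\in J}\pi_{i,u}\,\mathbb E\|c_u\|^2. \tag{12}
$$

In particular, $Y_{il}$ has mean zero given all streams except the $i$th. So $\mathbb E\langle Y_{il},Y_{i'l'}\rangle=0$ unless $i'=i$ or $(i',l')=(l,i)$. Using (12) and the independence of the workers,

$$
\begin{aligned}
\mathbb E\Big\|\sum_{i\sim l}Y_{il}\Big\|^2
&\le\sum_i\mathbb E\Big\|\sum_{l:\,l\sim i}Y_{il}\Big\|^2+\sum_{i\sim l}\mathbb E\|Y_{il}\|^2\\
&\le8\sum_{i\sim l}v_i\sum_{u\in J}\pi_{i,u}\mathbb E\|\Delta_{l,u}\|^2+4\sum_iv_i\sum_{u\in J}\Big\|\sum_{l:\,l\sim i}\mathbb E\Delta_{l,u}\Big\|^2.
\end{aligned}
$$

By step ii), (9), (11) and $v_i\le T^2$, this is at most

$$
32Bp\,\varsigma^2\sum_{i\sim l}\frac{v_i}{\bar h_i}+16n^2T^2(u_*+T)\varsigma^2+4n^3T^2\varsigma^2. \tag{13}
$$

The error $nB(\widehat G-\nabla F(z))$ is the sum of $\sum_i(D_i-\rho_i)$, $-\sum_{i\sim l}Y_{il}$ and $\sum_i\rho_i$. Only the last of these can have nonzero mean, which gives the bias bound. The second-moment bound follows from (10), (13) and $\|x+y+y'\|^2\le3(\|x\|^2+\|y\|^2+\|y'\|^2)$. ∎

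### C. Proof of Lemma 3

Let $e_s=\mathbb E\|z_s-w^\star\|^2$. Since $\eta_s\le1/L$, an exact gradient step multiplies the distance to $w^\star$ by at most $1-\mu\eta_s$. If $b$ is the conditional bias of $\widehat G$, convexity of the square gives

$$
\|z_s-\eta_s(\nabla F(z_s)+b)-w^\star\|^2\le(1-\mu\eta_s)\|z_s-w^\star\|^2+\frac{\eta_s}\mu\|b\|^2.
$$

Add the conditional variance, and apply Lemma 2 and $\eta_s\le1/\mu$. This gives

$$
e_{s+1}\le(1-\mu\eta_s)e_s+\epsilon_s(1+e_s),\qquad \epsilon_s=\sigma^2\Big(\frac{2W\eta_s}{\mu B^2}+\frac{96V\eta_s^2}B\Big).
$$

Note that $V$ is bounded in terms of $T$. For $t\ge t_0$, the window $B$ is so large that $\epsilon_s\le\mu\eta_s/5$ for all $s$. With $x=s+\gamma\ge5$, we obtain

$$
e_{s+1}\le\Big(1-\frac4x\Big)e_s+\frac{\alpha_1}x+\frac{\alpha_2}{x^2},\qquad \alpha_1=\frac{10\sigma^2W}{\mu^2B^2},\qquad \alpha_2=\frac{2400\sigma^2V}{\mu^2B}.
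$$

We have $(x-3)/x^2\le1/(x+1)$ and $1-4/x\le(x/(x+1))^4$. Induction on $s$ now gives

$$
e_s\le\frac{\alpha_1}4+\frac{\alpha_2}{s+\gamma}+\frac{R^2\gamma^4}{(s+\gamma)^4}.
$$

Take $s=K$, and use $K\sim t^{1/3}$, $B\sim t^{2/3}$ and $BK=t-O(t^{1/3})$. ∎

### D. Proofs of Theorems 1 and 2 and Corollary 1

**i) Upper bounds.** For Theorem 1, take $p=1$ and $u_*=0$. Since $1\le H\le T+1$, we have $(\bar h_i^2+v_i)/\bar h_i\le T+1$ and $v_i/\bar h_i\le T$. Thus $V\le(T+1)/n+T\chi\le3T\chi$, because $\chi\ge1/n$.

For Theorem 2, the renewal theorem allows $p=\min\{1,2q/\bar h\}$, with $u_*$ depending only on $P$. Then

$$
V\le\frac{\bar h^2+v}{n\bar h}+\frac{2qv}{\bar h^2}\le\frac{3qv}{\bar h^2}
$$

for large $n$. Lemma 3 gives both upper bounds.

**ii) Reduction to testing.** For the losses in (3), $g^u_{I_j}$ equals a known combination of past iterates minus $S_j^u\mathbf e_1$. Here $S^u_j$ is the sum of the buffered samples of group $j$, and $\mathbf e_1$ is the first coordinate vector of $\mathbb R^d$. By induction, $w^t$ is a function of the seed, the schedule and $(S_j^u)_{j\le m,\,u<t}$. The law of these data does not depend on the method.

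Consider two instances whose minimizers are at distance $\theta$, and whose data laws are at total variation distance $\mathrm{TV}$. For every point, the squared distances to the two minimizers add up to at least $\theta^2/2$. Integrating against the smaller of the two densities shows that one of the instances has

$$
\mathbb E\|w^t-w^\star\|^2\ge\frac{\theta^2}4(1-\mathrm{TV}). \tag{14}
$$

If the divergence is at most $1/2$, Pinsker's inequality makes this at least $\theta^2/8$. The parameters $a$ chosen below tend to zero as $t\to\infty$. By (4), Assumptions 1–3 then hold for large $t$.

**iii) Lower bound in Theorem 2.** Compare $n$ workers of type $0$ with $n$ workers of type $a$, where $a^2=q\sigma^2/(52t)$. By Lemma 1, the divergence is at most $1/2$ for large $t$. By (4), $\theta^2=a^2v/(\mu^2\bar h^2)$. Inequality (14) gives the constant $1/(8\cdot52)=1/416$.

**iv) Lower bound in Theorem 1.** Let $q=\lfloor(T+1)/2\rfloor\ge T/2$, and let $P$ be uniform on $\{q,2q\}$. Then

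$$
\sqrt v/\bar h=1/3,\qquad |\delta|\le4/3,\qquad s^2\equiv\sigma^2/2.
$$

The law of $H/q$ is uniform on $\{1,2\}$, so $n_0$ in Lemma 1 is an absolute constant.

For a group with $n_j\ge n_0$, apply Lemma 1. For a smaller group, reveal all of its at most $n_0\lceil t/q\rceil$ samples. In both cases, for large $t$, the divergence between type $a_j$ and type $0$ in that group is at most

$$
C_0a_j^2t/(q\sigma^2), \tag{15}
$$

where $C_0$ is absolute.

Compare the instance in which all types are $0$ with the one in which group $j$ has type $a_j=an_j/n$. The groups are independent, so the divergence is at most $C_0a^2\chi t/(q\sigma^2)$. The minimizers are at distance $\theta=a\chi/(3\mu)$. Taking $a^2=q\sigma^2/(2C_0\chi t)$ in (14) gives

$$
\mathcal R_t(\mathcal C_T)\ge\frac{q\sigma^2\chi}{144\,C_0\mu^2t}\ge\frac{\sigma^2T\chi}{288\,C_0\mu^2t}.
$$

**v) Corollary 1.** Use the type-$0$ instance of step iv). There $s$ is constant, so the samples are independent of the holding times. Its minimizer is $0$.

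Compare it with the type-$a$ instance, where $a^2=144\Lambda\sigma^2T/t$. Then $\theta^2=16\Lambda\sigma^2T/(\mu^2t)$, and by (15) the divergence is at most $288C_0\Lambda$.

Let $E=\{\|w^t\|\ge\theta/2\}$. The assumed worst-case bound and Markov's inequality give $\mathbb P_a(E)\ge3/4$. By data processing,

$$
288C_0\Lambda\ge\mathbb P_a(E)\log\frac1{\mathbb P_0(E)}-\log2.
$$

Hence $\mathbb P_0(E)\ge e^{-C\Lambda}$ for an absolute $C$. The error on the type-$0$ instance is at least $\mathbb P_0(E)\,\theta^2/4$, which proves the claim. ∎

### E. Proof of Proposition 1

Let $b=\mathbb E[H\xi]/\bar h=\sigma\sqrt v/\bar h$, and put $x_t=w^t-b/\mu$ and $\epsilon_t=S^t/n-b$. The sequence $\epsilon_t$ is bounded. By the renewal–reward theorem [10], $t^{-1}\sum_{u<t}\epsilon_u\to0$ almost surely.

Let $\tau_i(t)$ be the last activation of worker $i$ up to time $t$. The sIAG update reads

$$
x_{t+1}=x_t-\frac{\mu\eta_t}n\sum_ix_{\tau_i(t)}+\eta_t\epsilon_t.
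$$

Let $M_t=\max_{u\le t}|x_u|$. Since $t-\tau_i(t)\le T$, we have $|x_t-x_{\tau_i(t)}|=O(\eta_t(1+M_t))$. Thus

$$
x_{t+1}=(1-\mu\eta_t)x_t+\eta_t(\epsilon_t+r_t),\qquad |r_t|=O\big(\eta_t(1+M_t)\big),
$$

with deterministic constants. For all $t$ beyond some $t_1$, we have $\mu\eta_t<1$ and $|x_{t+1}|\le(1-\mu\eta_t/2)M_t+O(\eta_t)$. So $x_t$ is bounded by a deterministic constant, and $r_t\to0$.

Unroll the recursion from $t_1$. The initial term tends to zero. The weight of $\epsilon_u+r_u$ is

$$
c_u=\eta_u\prod_{u<s<t}(1-\mu\eta_s),\qquad\text{and}\qquad \frac{c_{u+1}}{c_u}=\frac{u+\gamma}{u+1+\gamma-\mu\beta}\ge1.
$$

Summation by parts bounds the weighted sum by

$$
2\eta_{t-1}\max_{s\le t}\Big|\sum_{t_1\le u<s}(\epsilon_u+r_u)\Big|,
$$

which tends to zero almost surely. Hence $w^t\to b/\mu$ almost surely, and bounded convergence gives the claim. ∎

### F. Proof of Proposition 2

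Use the loss $\frac\mu2\|w\|^2-\xi w_1$ for all workers. Let $\omega=\min\{\sigma,\mu R\}$ and $\zeta\sim\mathcal N(0,\omega^2/2)$. Workers 1–3 draw their samples from $\mathcal N(0,\omega^2)$. Worker 4 is always active.

All workers are active at iteration $0$, and we call $\{1,2\}$ the *pair* of that iteration. After each iteration, one member of the pair sits out the next iteration. The other two workers in $\{1,2,3\}$ are active and form the next pair. The staleness is therefore at most $1$. The two instances differ as follows.

- **Instance I.** The member with the larger sample sits out. Worker 4 draws copies of $\zeta$.
- **Instance II.** A fair coin decides which member sits out. Worker 4 draws copies of $|\zeta|$.

Both instances satisfy Assumptions 1 and 2. Their minimizers are at distance $\mathbb E|\zeta|/(4\mu)=\omega/(4\sqrt\pi\,\mu)$.

Let $U_t$ be the sum of the pair's samples at iteration $t$, and write the retained sample as $U_t/2+Q_t$. Let $\iota_t$ record whether the member with the lower or the higher index sits out. The half-difference of the two samples is independent of $U_t$ and is distributed as $\zeta$. So in both instances $U_t$, $Q_t$ and $\iota_t$ are independent, and $\iota_t$ is a fair coin. The variable $Q_t$ is distributed as $|\zeta|$ in Instance I and as $\zeta$ in Instance II.

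Let $y_t$ be worker 4's sample at iteration $t$, and let $y'$ be worker 3's initial sample. Then

$$
S^0=U_0+(y'+y_0),\qquad S^t=U_t+\tfrac12U_{t-1}+(Q_{t-1}+y_t)\quad(t\ge1).
$$

The schedule and all the sums are thus the same function, in both instances, of the independent variables

$$
y'+y_0,\qquad (U_t)_{t\ge0},\qquad (\iota_t)_{t\ge0},\qquad (Q_{t-1}+y_t)_{t\ge1}.
$$

In both instances, $Q_{t-1}+y_t$ is the sum of independent copies of $\zeta$ and $|\zeta|$. Only $y'+y_0$ has different laws in the two instances. Both of its laws have positive densities and scale with $\omega$, so their total variation distance is an absolute constant smaller than $1$. This constant bounds the distance between the laws of the entire infinite data sequences. Inequality (14) completes the proof. ∎
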